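\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\begin{document}
\title{The Optimal Width of Expressive and Edge-aware Graph Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to first order, the width that a Graph Neural Network needs to match the Weisfeiler-Lehman test on graphs with real node and edge attributes. If a graph carries at most $D$ real numbers, a Gated-GIN of width $2D+1$ suffices. Our main result is that every continuous invariant model needs width $(2-o(1))D$, on sparse and on dense graphs. This closes the factor of two between the known upper and lower bounds. We then show that the same constant is unavoidable in the aggregation of a single neighborhood.
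\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) describe each node by a vector, which is repeatedly updated from the vectors of its neighbors. The dimension of this vector is the \emph{width} of the network. The Weisfeiler-Lehman (WL) test bounds what such models can distinguish, and the Graph Isomorphism Network (GIN) attains the bound when node attributes come from a countable set \cite{gin,morris}. Errica, Bacciu and Micheli \cite{source} introduced Gated-GIN, which also reads edge attributes. Their main theorem says that it approximates GIN, and so inherits its WL power, under the same countability assumption. They give a similar result for the Gated Graph Neural Network (GG-NN) \cite{ggnn}. Both proofs switch the edge attributes off.

In this work, we drop countability, keep the edge attributes, and find the width that this requires. Consider graphs with at most $n$ nodes and $m$ edges, where $n\le m\le\binom n2$, with node attributes in $\R^p$ and edge attributes in $\R^q$. Put $D=np+mq$. For any $K\ge5$, we prove that the least width $w^*$ at which a continuous invariant model matches $K$ rounds of the edge-aware WL test satisfies
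\[
2D\,(1-36\,n^{-1/5})\ \le\ w^*\ \le\ 2D+1,
\]
and that Gated-GIN attains the upper bound. The lower bound is our main contribution. We also use its method to nearly double the known lower bounds for Deep Sets along an infinite family of sizes.

\section{Related Works}

With countably many attribute values, width one is enough for WL power \cite{amir,bravo}. With real node attributes, the FSW-GNN of Sverdlov et al.\ \cite{fsw} has WL power at width $2np+2$. For real edge attributes, Beddar-Wiesing et al.\ \cite{beddar} study an attributed WL test and prove approximation in probability. Bounds of the form ``twice the dimension plus one'' come from a witness argument of Sontag \cite{sontag}, Dym and Gortler \cite{dym} and Amir et al.\ \cite{amir}. Our upper bound adapts the method of \cite{amir} to the gates and edge states of Gated-GIN.

The known lower bounds are half as large. For multisets of $n$ points of $\R^d$, a continuous injective encoding exists at width $2nd+1$ and needs width $nd$ \cite{dym,joshi,amir}. The same dimension count gives $D$ for graphs, and we know of no better bound in the literature. For the approximation of scalar functions by Deep Sets, width $n$ is optimal when $d=1$ \cite{wagstaff}, and Syed, Nambiar and Siegel \cite{syed} recently derived the lower bound $d(n-1)$ from the Borsuk-Ulam theorem.

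To get past the dimension of the input, we use its symmetries. Our tools are the cohomological index of Fadell and Husseini \cite{fh} and the invariants of M\`ui \cite{mui}, and the simplest case of Lemma~\ref{lem:bu} is an instance of the Hopf-Stiefel theorem \cite{hopf}. The closest topological work bounds the dimension of regular and skew embeddings by characteristic classes of configuration spaces \cite{blz,bcclz}.

\section{Model}

We first fix what it means to match the WL test, and then recall the network of \cite{source}.

\paragraph{Notation}
Let $p,q\ge0$ with $p+q\ge1$. We write $\mathcal G$ for the class of simple undirected graphs with at most $n$ nodes and at most $m$ edges, with attributes $x_v\in\R^p$ and $a_{uv}=a_{vu}\in\R^q$, and we set $D=np+mq$. The neighborhood of $v$ is $\mathcal N(v)$. The edge-aware WL \emph{colors} are
\[
c^0_v=x_v,\qquad c^k_v=\big(c^{k-1}_v,\ \ms{(c^{k-1}_u,a_{uv}):u\in\mathcal N(v)}\big),
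\]
where double braces denote a multiset. The multiset of all colors $c^k_v$ of a graph $g$ is $C^k(g)$.

A \emph{node embedding} of width $w$ is a map $(g,v)\mapsto F(g,v)\in\R^w$ that is invariant under isomorphisms and, on each fixed underlying graph, continuous in the attributes. It is \emph{$k$-complete} if nodes with different colors $c^k$, in the same graph or in two graphs of $\mathcal G$, always receive different vectors. \emph{Graph embeddings} and their $k$-completeness are defined in the same way, with $C^k$ in place of $c^k$. If a model concatenates the outputs of several layers, its width is the total length.

\subsection{Definition}

All states of a Gated-GIN of width $w$ lie in $\R^w$. Below, $\sigma$ is the logistic function, $\odot$ is the entrywise product, brackets concatenate, and each $\phi$ is a multilayer perceptron (MLP). We assume that the activation $\rho$ of the MLPs is real analytic on $\R$ and not a polynomial, as are $\sigma$ and $\tanh$.

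\paragraph{Node convolution}
Start from $h^0_v=\phi^0_V(x_v)$. With $\nu^k_v=\sum_{u\in\mathcal N(v)}h^{k-1}_u\odot h^{k-1}_{uv}$, set
\begin{align*}
z^k_v&=\sigma\big(\mathbf W^V_z[(1+\epsilon^k_V)h^{k-1}_v,\nu^k_v]+\mathbf b^V_z\big),\\
r^k_v&=\sigma\big(\mathbf W^V_r[(1+\epsilon^k_V)h^{k-1}_v,\nu^k_v]+\mathbf b^V_r\big),\\
h^k_v&=(1-z^k_v)\odot h^{k-1}_v+z^k_v\odot\phi^k_V\big((1+\epsilon^k_V)h^{k-1}_v\odot r^k_v+\nu^k_v\big).
\end{align*}

\paragraph{Edge convolution}
Start from $h^0_{uv}=\phi^0_E(a_{uv})$. Each of the gates $z^k_{uv}$ and $r^k_{uv}$ is $\sigma$ of an affine function of $[h^{k-1}_{uv},h^{k-1}_u,h^{k-1}_v]$, and
\[
h^k_{uv}=(1-z^k_{uv})\odot h^{k-1}_{uv}+z^k_{uv}\odot\phi^k_E\big([h^{k-1}_{uv}\odot r^k_{uv},h^{k-1}_u,h^{k-1}_v]\big).
\]
By induction, $h^k_v$ depends only on $c^k_v$, and $h^k_{uv}$ only on $(c^k_u,c^k_v,a_{uv})$. So $k$-completeness is the most that layer $k$ can achieve.

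\section{Theoretical Analysis}

We begin with the upper bound. It needs neither countability nor saturated gates.

\begin{theorem}\label{th:upper}
For every $K$ and every $w\ge2D+1$ there is a Gated-GIN with $K$ layers and width $w$ such that, for all $k\le K$, both $h^k_v$ and $\sum_vh^k_v$ are $k$-complete on $\mathcal G$. Each of its MLPs has at most one hidden layer, of $w$ units.
\end{theorem}

\begin{proof}
We use the following standard fact. If $y_1,\dots,y_N$ are distinct vectors and $\omega\in\R^N$ is nonzero, then
\begin{equation}\label{eq:ridge}
(\beta,\gamma)\mapsto\textstyle\sum_i\omega_i\,\rho(\beta\cdot y_i+\gamma)\quad\text{is not identically zero.}
\end{equation}
Indeed, choose $\beta$ with the $\beta\cdot y_i$ distinct. If the function vanished, differentiating $j$ times in the direction $\beta$ at $(0,\gamma)$ would give $\rho^{(j)}(\gamma)\sum_i\omega_i(\beta\cdot y_i)^j=0$ for all $j$ and $\gamma$. No derivative of $\rho$ vanishes identically, so $\omega=0$ by the Vandermonde determinant. We also use that finitely many nonzero analytic functions on a Euclidean space are all nonzero at some common point.

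\emph{Step 1: independent channels.} Set all $\epsilon^k_V$, all gate matrices, all gate biases except $\mathbf b^V_r$, and all $\phi^k_E$ with $k\ge1$ to zero. Then the update gates equal $1/2$ and $h^k_{uv}=2^{-k}h^0_{uv}$. Give $\phi^k_V$ diagonal weights for $k\ge1$. The network splits into $w$ scalar channels of the form
\begin{align*}
h^0_v&=\alpha_0\rho(\beta_0\cdot x_v+\gamma_0),\qquad h^0_{uv}=\rho(\beta_E\cdot a_{uv}+\gamma_E),\\
y^k_v&=\sigma(b)h^{k-1}_v+2^{1-k}\textstyle\sum_{u\in\mathcal N(v)}h^{k-1}_uh^0_{uv},\\
h^k_v&=\tfrac12h^{k-1}_v+\tfrac12\alpha_k\rho(\beta_ky^k_v+\gamma_k).
\end{align*}
Each channel has its own parameter vector $\theta\in\R^P$, which lists $b$ and all the $\alpha,\beta,\gamma$.

\emph{Step 2: one channel handles two fixed graphs $g,g'$.} For a multiset $I$ of edge attributes, let $\Sigma(I)=\sum_{a\in I}\rho(\beta_E\cdot a+\gamma_E)$. By \eqref{eq:ridge}, choose $\beta_E,\gamma_E$ so that $\Sigma$ is injective on the finitely many submultisets of the edge attributes of $g$ and $g'$. Then choose $b$ so that $\sigma(b)\ne2^{-k}(\Sigma(I')-\Sigma(I))$ for all such $I,I'$ and all $k\le K$.

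Write $h^k(c)$ for the state of the nodes with $c^k_v=c$. Let $I_{v,c}$ be the multiset of attributes of the edges that join $v$ to these nodes. Then $y^{k+1}_v-y^{k+1}_{v'}=\sum_c\omega_ch^k(c)$, where
\[
\omega_c=\sigma(b)\big(\mathbf 1[c^k_v=c]-\mathbf 1[c^k_{v'}=c]\big)+2^{-k}\big(\Sigma(I_{v,c})-\Sigma(I_{v',c})\big).
\]
If $c^{k+1}_v\ne c^{k+1}_{v'}$, then $\omega\ne0$. This follows from the choice of $b$ when $c^k_v\ne c^k_{v'}$, and from the injectivity of $\Sigma$ otherwise. Let $\mathcal L_k$ be the finite list of these nonzero linear forms in the $h^k(c)$. Add to it the forms $h^k(c)-h^k(c')$ for $c\ne c'$ and, if $C^k(g)\ne C^k(g')$, the form $\sum_{v\in g}h^k_v-\sum_{v\in g'}h^k_v$.

We choose $(\alpha_k,\beta_k,\gamma_k)$ inductively so that every form of $\mathcal L_k$ takes a nonzero value. Distinct colors $c^k_v$ feed distinct inputs to layer $k$. These are the attributes $x_v$ if $k=0$, and otherwise the numbers $y^k_v$, which $\mathcal L_{k-1}$ keeps apart. By \eqref{eq:ridge}, each form of $\mathcal L_k$ is then a nonconstant analytic function of $(\alpha_k,\beta_k,\gamma_k)$, so the choice is possible.

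\emph{Step 3: $w$ channels handle all graphs.} This is the witness argument of \cite{sontag,amir}. Fix $k$, two underlying graphs, and either a node in each or the two sums. There are finitely many such choices. Let $f(y,\theta)$ be the difference between the two outputs of one channel, where $y\in\R^N$ lists the attributes of both graphs, so that $N\le2D$. The function $f$ is analytic. By Step 2, $f(y,\cdot)\not\equiv0$ whenever the WL test distinguishes the two inputs in round $k$.

Suppose that $f(y,\theta_i)=0$ for such a $y$ and for $i=1,\dots,w$. Each of these zeros has finite order. So for each $i$ some iterated $\theta$-derivative $f_i$ of $f$, possibly $f$ itself, satisfies $f_i(y,\theta_i)=0$ and $\nabla_\theta f_i(y,\theta_i)\ne0$. For each of the countably many tuples $(f_1,\dots,f_w)$, these conditions define a submanifold of $\R^N\times\R^{wP}$ of dimension $N+wP-w<wP$. Its projection to $\R^{wP}$ has measure zero. Hence almost every $(\theta_1,\dots,\theta_w)$ gives the required network.
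\end{proof}

The lower bound rests on a theorem of Borsuk-Ulam type, for which we need some notation. Let $G=\F^\ell$, and let $\pi_j$ keep the first $j$ coordinates of a binary vector. Let $R_j$ be the space of real functions on $\F^j$, on which $s\in G$ acts by translation by $\pi_js$. Let $L_j\subset R_j$ consist of the functions that change sign when coordinate $j$ is flipped. It is the sum of the $2^{j-1}$ characters $(-1)^{s_j+\chi(s)}$, where $\chi$ runs over the linear forms in $s_1,\dots,s_{j-1}$. Therefore
\begin{equation}\label{eq:split}
R_j\cong\R\oplus L_1\oplus\dots\oplus L_j .
\end{equation}
For a representation $E$, we write $E^M$ for the sum of $M$ copies and $S(E)$ for the unit sphere of an invariant inner product.

\begin{lemma}\label{lem:bu}
Let $M_1,\dots,M_\ell\in\{1,2,4,\dots\}$ satisfy $M_j\le2M_{j+1}$ for $1\le j<\ell$, and let $M_0,A\ge0$ be integers. Put
\[
X=\prod_{j=1}^\ell S(L_j^{M_j+A}),\qquad U=\R^{M_0}\oplus\bigoplus_{j=1}^\ell L_j^{M_j+1}.
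\]
Let $\Psi:X\to\bigoplus_jL_j^A$ be continuous and $G$-equivariant. Let $\Phi:X\times S(U)\to\R^w$ be continuous, with $\Phi(s\xi,s\eta)=\Phi(\xi,\eta)=-\Phi(\xi,-\eta)$ for all $s\in G$. If
\[
w<M_0+\sum_{j=1}^\ell2^jM_j,
\]
then $\Psi(\xi)=0$ and $\Phi(\xi,\eta)=0$ for some $(\xi,\eta)$.
\end{lemma}

\begin{proof}
Let $\Gamma=G\times\{\pm1\}$, where the second factor negates $\eta$ and negates $\R^w$. We use three standard facts on Borel cohomology $H^*_\Gamma$ with coefficients in $\F$ \cite{fh,ms}. Here $Y$ is a compact $\Gamma$-manifold and $E$ is a real representation.
\begin{itemize}
\item[(a)] $H^*_\Gamma(\mathrm{pt})=\F[u_1,\dots,u_\ell,t]$, and the linear forms correspond to the characters of $\Gamma$. The Euler class $e(E)$ of a sum of characters is the product of their forms.
\item[(b)] If there is an equivariant map $Y\to E\setminus\{0\}$, then $e(E)=0$ in $H^*_\Gamma(Y)$.
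\item[(c)] If multiplication by $e(E)$ is injective on $H^*_\Gamma(Y)$, then the Gysin sequence gives $H^*_\Gamma(Y\times S(E))=H^*_\Gamma(Y)/(e(E))$.
\end{itemize}

Let $f_j(z)=\prod_\chi(z+\chi)$, where $\chi$ runs over the span of $u_1,\dots,u_j$. We have $f_0(z)=z$ and $f_j(z)=f_{j-1}(z)f_{j-1}(z+u_j)$, so by induction each $f_j$ is additive in $z$. Put $\mu_j=f_{j-1}(u_j)=e(L_j)$ and $T_j=f_j(t)$. Then
\begin{equation}\label{eq:T}
T_0=t,\qquad T_j=T_{j-1}(T_{j-1}+\mu_j).
\end{equation}
When $L_j$ is twisted by the sign character, its Euler class becomes $f_{j-1}(t+u_j)=T_{j-1}+\mu_j$. So the Euler class of $U$ as a representation of $\Gamma$ is
\[
W=t^{M_0}\prod_{j=1}^\ell(T_{j-1}+\mu_j)^{M_j+1}.
\]
The polynomial $\mu_j$ is monic in $u_j$ and involves no later variable, and $W$ is monic in $t$. Applying (c) to one sphere at a time gives
\[
H^*_\Gamma(X\times S(U))=\mathcal H[t]/(W),\qquad\mathcal H=\F[u_1,\dots,u_\ell]/(\mu_1^{M_1+A},\dots,\mu_\ell^{M_\ell+A}).
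\]
For the same reason, the products $\prod_ju_j^{i_j}\mu_j^{k_j}$ with $0\le i_j<2^{j-1}$ and $0\le k_j<M_j+A$ form a basis of $\mathcal H$. Thus the $\mu_j$ generate a subring $\mathcal B$ whose only relations are $\mu_j^{M_j+A}=0$. By \eqref{eq:T}, $W\in\mathcal B[t]$.

Suppose that $(\Psi,\Phi)$ has no zero. By (b), $W$ divides $t^w\prod_j\mu_j^A$ in $\mathcal H[t]$. Division by a monic polynomial is unique, so the quotient lies in $\mathcal B[t]$. Each $T_j$ and each $T_{j-1}+\mu_j$ is a power of $t$ plus a nilpotent element, hence a unit of $\mathcal B[t,t^{-1}]$. We obtain
\begin{equation}\label{eq:poly}
t^w\,W^{-1}\textstyle\prod_j\mu_j^A\in\mathcal B[t].
\end{equation}

We now compute the coefficient of $\prod_j\mu_j^{M_j-1}$ in $W^{-1}$, one variable at a time. Put $N_j=\sum_{i>j}2^{i-j}M_i$, so that $N_\ell=0$ and $N_{j-1}=2N_j+2M_j$. For $j\ge1$, each term of $N_j$ is a power of two that is at least $M_j$, so $M_j$ divides $N_j$. By \eqref{eq:T},
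\[
T_j^{-N_j}(T_{j-1}+\mu_j)^{-(M_j+1)}=T_{j-1}^{-N_j}(T_{j-1}+\mu_j)^{-(N_j+M_j+1)},
\]
and $T_{j-1}$ involves only $t,\mu_1,\dots,\mu_{j-1}$. By the binomial series, the coefficient of $\mu_j^{M_j-1}$ in this expression is
\[
\binom{N_j+2M_j-1}{M_j-1}\,T_{j-1}^{-(2N_j+2M_j)}=T_{j-1}^{-N_{j-1}}.
\]
The binomial coefficient is odd by Lucas' theorem, because its upper entry is $-1$ modulo the power of two $M_j$. Using this for $j=\ell,\ell-1,\dots,1$, we find that the coefficient of $\prod_j\mu_j^{M_j-1}$ in $W^{-1}$ is $t^{-M_0-N_0}$. So the coefficient of $\prod_j\mu_j^{M_j+A-1}$ in \eqref{eq:poly} is $t^{w-M_0-N_0}$. This must be a polynomial in $t$, whence $w\ge M_0+N_0$, contrary to the hypothesis.
\end{proof}

When the $M_j$ are large and $M_0=0$, the bound of the lemma is almost $2\dim U$. To prove the main theorem, we build a symmetric graph in which almost all of the $D$ attribute coordinates form such a space $U$.

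\begin{theorem}\label{th:lower}
Let $n\le m\le\binom n2$, $K\ge5$ and $w<2D(1-36n^{-1/5})$. Then no node embedding and no graph embedding of width $w$ is $K$-complete on $\mathcal G$. This remains true if all attribute coordinates are restricted to $[0,1]$.
\end{theorem}

\begin{proof}
We may assume $n>36^5$, since otherwise there is no such $w$. If $q=0$, we replace $m$ by $n$, which shrinks $\mathcal G$ and leaves $D$ unchanged.

\emph{Step 1: the multiplicities.} Let $\kappa=\lfloor\frac15\log_2n\rfloor\ge5$, so that $32^\kappa\le n$ and $2^{-\kappa}<2n^{-1/5}$. Put $D'=(1-16\cdot2^{-\kappa})D$, and note that $D'\ge n/2\ge2\cdot4^\kappa$. Let $Q$ be the power of two with $2^\kappa Q\le D'<2^{\kappa+1}Q$. Then $Q>2^\kappa$.

The integer $\lambda=\lfloor D'/Q\rfloor-1$ lies between $2^\kappa-1$ and $2(2^\kappa-1)$. Expanding $\lambda-(2^\kappa-1)$ in binary, we write $\lambda$ as a sum in which each of $1,2,\dots,2^{\kappa-1}$ occurs once or twice. Let $\lambda_1\le\dots\le\lambda_\ell$ be the summands, so that $\ell\le2\kappa$, and put $M_j=Q\lambda_j/2^{j-1}$. Then $M_1=Q$ and $M_{j+1}\in\{M_j,M_j/2\}$, and the second case occurs at most $\kappa$ times. So the $M_j$ satisfy the hypothesis of Lemma~\ref{lem:bu}, and
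\begin{equation}\label{eq:big}
\sum_j2^jM_j=2Q\lambda\ge2(D'-2Q)\ge2D(1-18\cdot2^{-\kappa})>w.
\end{equation}
With $M_{\ell+1}=0$, we also have $\sum_j2^j(M_j-M_{j+1})=Q(\lambda+1)\le D'$.

The function $\Lambda(\tau)=n(p+q)\tau+(m-n)q\tau^2$ is increasing and at least $D\tau^2$ on $[0,1]$. Hence $\Lambda(1-8\cdot2^{-\kappa})\ge D'$, and there are $0=\tau_0\le\dots\le\tau_\ell\le1-8\cdot2^{-\kappa}$ with
\begin{equation}\label{eq:tau}
\Lambda(\tau_j)-\Lambda(\tau_{j-1})=2^j(M_j-M_{j+1}).
\end{equation}
In particular,
\begin{equation}\label{eq:slack}
m(1-\tau_\ell)\ge n(1-\tau_\ell)\ge8\cdot16^\kappa\ge8\cdot4^\ell .
\end{equation}

\emph{Step 2: the graph.} A \emph{node class} $P$ of level $j$ consists of nodes $(P,s)$, $s\in\F^j$, on which $G$ acts by translation. Let $P'\ne P$ have level $i\le j$, and let $\delta\in\F^i$. The \emph{edge class} from $P$ to $P'$ with offset $\delta$ consists of the edges
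\[
\{(P,s),(P',\pi_is+\delta)\},\qquad s\in\F^j .
\]
We index these edges by $s$ and say that the class has level $j$. The group $G$ translates the index. The $2^i$ offsets partition the pairs between $P$ and $P'$. For $1\le j\le\ell$, put
\[
n_j=\Big\lceil\frac{n(\tau_j-\tau_{j-1})}{2^j}\Big\rceil+1,\qquad m_j=\Big\lceil\frac{(m-n)(\tau_j^2-\tau_{j-1}^2)}{2^j}\Big\rceil .
\]
The graph has two parts.
\begin{itemize}
\item The \emph{frame} has a root $o$ of level $0$, a class $H$ of level $\ell$, and the edge class from $H$ to $o$. For each $1\le j\le\ell$ it has a class $H_j$ of level $j$. For each such $j$ and each $\delta\in\F^j$ it has a class $B_{j,\delta}$ of level $\ell$, with an edge class to $H$ of offset $0$ and an edge class to $H_j$ of offset $\delta$.
\item The \emph{data part} has, for each $j$, $n_j$ node classes of level $j$, each with an edge class to $H_j$ of offset $0$. It also has $m_j$ disjoint edge classes of level $j$ between data node classes.
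\end{itemize}

We check that the last edges can be chosen. Let $N_j=\sum_{i\le j}2^in_i$. The number of pairs of data nodes that lie in different classes and whose larger level is $j$ equals
\[
\tfrac12(N_j-N_{j-1})(N_j+N_{j-1}-2^j)\ \ge\ \tfrac12n^2(\tau_j^2-\tau_{j-1}^2).
\]
These pairs split into edge classes of size $2^j$, and $m-n\le n^2/2$. So at least $m_j$ classes are available.

The data part has $N_\ell\le n\tau_\ell+4\cdot2^\ell$ nodes and at most $N_\ell+(m-n)\tau_\ell^2+2\cdot2^\ell\le m\tau_\ell+6\cdot2^\ell$ edges. The frame has at most $3\cdot2^\ell+2\cdot4^\ell$ nodes and at most $2^\ell+4\cdot4^\ell$ edges. By \eqref{eq:slack}, the whole graph has at most $n$ nodes and at most $m$ edges.

The attribute coordinates of the data part form the Euclidean $G$-space
\[
V=\bigoplus_jR_j^{(p+q)n_j+qm_j}.
\]
By \eqref{eq:tau}, the exponent of $R_j$ is at least $M_j-M_{j+1}+1$. By \eqref{eq:split}, $L_j$ then occurs in $V$ at least $M_j+1$ times. Take $M_0=A=0$ in Lemma~\ref{lem:bu}. We can thus regard $U$ as a subspace of $V$, and $X$ as a subset of $\bigoplus_jL_j^{M_j}\subset U$.

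\emph{Step 3: five rounds recover the orbit.} Give all node and edge classes distinct labels in $(0,1)$. For $\zeta\in V$ with $\|\zeta\|\le\ell+1$, define $g(\zeta)\in\mathcal G$ by setting each attribute coordinate to the label of its class and then adding $\varepsilon\zeta$ on the data part. We fix $\varepsilon>0$ so small that every coordinate stays in $(0,1)$ and is closer to its own label than to any other. Each $s\in G$ gives an isomorphism $g(\zeta)\cong g(s\zeta)$ that fixes $o$.

In the multiset contained in a color $c^k_v$, we can tell which edge class each entry comes from. If $q\ge1$, the edge attribute shows it. If $q=0$, then all $m_j$ vanish, so two node classes are joined by at most one edge class, and the node attributes show it.

Let $s\in G$, let $P$ be a data node class of level $j$, and let $\delta\in\F^j$. In the walk
\[
(H,s),\quad(B_{j,\delta},s),\quad(H_j,\pi_js+\delta),\quad(P,\pi_js+\delta),
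\]
each step uses the only edge of its class at the current node. Hence the color $c^4$ of $(H,s)$ determines the color $c^1$ of $(P,\pi_js+\delta)$. The latter gives the attribute of that node, and the attribute of the edge with index $\pi_js+\delta$ in every edge class from $P$. Letting $P$ and $\delta$ vary, we read off the translate $s\zeta$, by a rule that depends on neither $s$ nor $\zeta$. So $c^5_o$ determines the orbit $G\zeta$.

The multiset $C^5(g(\zeta))$ determines the orbit too, because the color of the root can be recognized in it. If $p\ge1$, we use its attribute. If $q\ge1$, we use that every other node meets an edge outside the class from $H$ to $o$. Since $c^K$ determines $c^5$, both conclusions hold in round $K$.

\emph{Step 4: a collision.} Let $\xi\in X$ and $\eta\in S(U)$. We claim that $\xi+\eta/2$ and $\xi-\eta/2$ lie in different orbits. Suppose that $s(\xi+\eta/2)=\xi-\eta/2$. Then $s\ne0$, since $\eta\ne0$, and $\|s\xi-\xi\|\le1$. Let $j$ be the position of the first nonzero coordinate of $s$. Then $s$ acts as $-1$ on $L_j$, so $\|s\xi-\xi\|\ge2$. This contradiction proves the claim.

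Given an embedding of width $w$, let $F(\zeta)$ be its value on $(g(\zeta),o)$, or on $g(\zeta)$ for a graph embedding. The map $F$ is continuous and $G$-invariant. By \eqref{eq:big} and Lemma~\ref{lem:bu}, the map
\[
\Phi(\xi,\eta)=F(\xi+\eta/2)-F(\xi-\eta/2)
\]
has a zero. At this zero the embedding confuses two inputs which, by the claim and Step 3, the WL test distinguishes in round $K$.
\end{proof}

The proof uses only continuity and invariance. It therefore covers any depth, any continuous aggregation, and higher-order networks as well.

We next return to approximation, the setting of \cite{source}, through its known link with separation \cite{chen}. Let $\mathcal G_1$ be the set of pairs $(g,v)$ with $g\in\mathcal G$ and all attribute coordinates in $[0,1]$. Once nodes are numbered, this is a finite disjoint union of cubes. A \emph{$K$-target} is a continuous vector-valued map on $\mathcal G_1$ that depends only on $c^K_v$. Examples are the $K$-th layers of all GINs, GG-NNs and Gated-GINs, of any width.

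\begin{corollary}\label{cor:approx}
(i) Let $h^K$ be the network of Theorem~\ref{th:upper} with width $2D+1$. For every $K$-target $f$ and every $\varepsilon>0$, there is an MLP $\psi$ such that $\|f(g,v)-\psi(h^K_v)\|<\varepsilon$ on all of $\mathcal G_1$.

(ii) Under the hypotheses of Theorem~\ref{th:lower}, there are a $K$-target $f$ and $\varepsilon_0>0$ such that $\sup_{\mathcal G_1}\|f-\psi\circ F\|\ge\varepsilon_0$ for every node embedding $F$ of width $w$ and every map $\psi$.
\end{corollary}

\begin{proof}
(i) Since $\mathcal G_1$ is compact, $h^K$ is a quotient map onto its compact image. By Theorem~\ref{th:upper}, $f$ is constant on its fibers, so $f=\bar f\circ h^K$ with $\bar f$ continuous. MLPs with one hidden layer and a continuous nonpolynomial activation approximate every continuous function uniformly on compact sets \cite{leshno}. We apply this to $\bar f$.

(ii) Take $f=h^K$ from (i). On the pairs $(g(\xi\pm\eta/2),o)$ of Step 4, the two values of $f$ always differ. Since $X\times S(U)$ is compact, their distance is at least some $2\varepsilon_0>0$. Every $F$ confuses one of these pairs, so $\psi\circ F$ has error at least $\varepsilon_0$ on one of its members.
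\end{proof}

Thus one fixed Gated-GIN, followed by a suitable output MLP, approximates every GIN and every GG-NN with $K$ layers, uniformly over an uncountable family of graphs. By (ii), no continuous invariant architecture approximates all $K$-targets at an asymptotically smaller width.

\subsection{On the aggregation of a single neighborhood}

One aggregation step must encode a multiset of $n$ vectors of $\R^d$. For this problem the known bounds on the width are $nd$ and $2nd+1$ \cite{amir}. We show that the constant $2$ cannot be lowered here either. The proof arranges the points in nested antipodal pairs, as in Hung's work on configuration spaces \cite{hung}. It enforces this shape by extra equations, in the spirit of \cite{bfz}. Part (ii) uses the device of a marker point from \cite{syed}.

\begin{theorem}\label{th:sets}
Let $n=2^\ell$ and $d=2^\kappa+\ell$ for integers $\ell\ge1$ and $\kappa\ge0$, and let $w<2(n-1)(d-\ell)+d$.

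(i) No continuous permutation-invariant map $F:([0,1]^d)^n\to\R^w$ is injective on multisets.

(ii) Some continuous permutation-invariant real function of $n+1$ points of $[0,1]^d$ is at uniform distance at least $1/2$ from every function $\psi(\sum_i\phi(x_i))$ with $\phi:[0,1]^d\to\R^w$ continuous.
\end{theorem}

\begin{proof}
After rescaling, we may replace $[0,1]^d$ by a cube whose interior contains the compact set of all the points used in (i).

(i) In Lemma~\ref{lem:bu}, take $M_1=\dots=M_\ell=2^\kappa$, $A=\ell$ and $M_0=d$. Its bound becomes $d+2(n-1)2^\kappa$, which exceeds $w$. We view $R_\ell^d$ as the space of $n$-tuples of points indexed by $G$. By \eqref{eq:split}, it contains $U$.

A point $\xi\in X$ is a tuple of functions $\xi_j:\F^j\to\R^d$, where $\xi_j$ is odd in coordinate $j$. We scale the inner products so that $\|\xi_j(\cdot)\|^2$ has mean $1$. The function $s\mapsto\|\xi_j(\pi_js)\|^2-1$ on $G$ has mean zero, so it lies in $L_1\oplus\dots\oplus L_\ell$. These $\ell$ functions define an equivariant map $\Psi:X\to\bigoplus_iL_i^\ell$. Put
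\[
Z(s)=\sum_{j=1}^\ell4^{-j}\xi_j(\pi_js),\qquad Y^\pm(\xi,\eta)=\ms{Z(s)\pm\varepsilon\eta(s):s\in G},
\]
where $\varepsilon>0$ is so small that $\|\varepsilon\eta(s)\|<4^{-\ell}/2$ for all $\eta\in S(U)$ and all $s$.

Suppose that $\Psi(\xi)=0$, so that all values of the $\xi_j$ are unit vectors. If $s$ and $s'$ first differ in coordinate $j$, then
\[
\|Z(s)-Z(s')\|\ge2\cdot4^{-j}-2\textstyle\sum_{i>j}4^{-i}>4^{-\ell}.
\]
So $Z(s)+\varepsilon\eta(s)=Z(s')-\varepsilon\eta(s')$ forces $s'=s$ and $\eta(s)=0$. As $\eta\ne0$, we get $Y^+\ne Y^-$ at every point of the compact set $\mathcal P=\Psi^{-1}(0)\times S(U)$. Lemma~\ref{lem:bu}, applied to $\Phi=F(Y^+)-F(Y^-)$, gives a point of $\mathcal P$ with $F(Y^+)=F(Y^-)$.

(ii) The maps $Y^\pm$ are continuous and never agree on $\mathcal P$. So $\mathcal P$ is covered by finitely many compact sets $\mathcal P_i$ with $Y^+(\mathcal P_i)\cap Y^-(\mathcal P_i)=\emptyset$. Choose distinct marker points $y_i$ in the cube, different from all points used in (i). Let $E^\pm$ be the union over $i$ of the sets $Y^\pm(\mathcal P_i)$, with $y_i$ added to each multiset. The sets $E^+$ and $E^-$ are compact and disjoint, so some continuous function on multisets equals $1$ on $E^+$ and $0$ on $E^-$.

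For any continuous $\phi$, the proof of (i) gives a point of some $\mathcal P_i$ at which $Y^+$ and $Y^-$ have the same sum of $\phi$. The sums remain equal when $y_i$ is added. Hence $\psi(\sum\phi)$ takes the same value at a point of $E^+$ and at a point of $E^-$, and its error at one of them is at least $1/2$.
\end{proof}

The bound is $(2-o(1))nd$ when $n\to\infty$ and $d/\log n\to\infty$. Along these sizes it matches the upper bound of \cite{dym,amir} to first order, both for injectivity and for the scalar approximation problem of \cite{wagstaff,syed}. The gain already shows at moderate sizes. For $16$ points of $\R^{68}$, injectivity needs width at least $1988$, where the earlier lower bound was $1088$ and width $2177$ suffices.

\section{Conclusions}

We have shown that Gated-GIN matches the edge-aware WL test on arbitrary real attributes at width $2D+1$, and that every continuous invariant model needs width $(2-o(1))D$ to do so. The same threshold governs the uniform approximation of all WL-invariant targets, and the same constant appears in a single aggregation step.

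The results assume exact real arithmetic, and a particular task may need far less width than a complete embedding. We have not optimized the error term of Theorem~\ref{th:lower}, which improves on the bound $D$ only for very large $n$. It remains open to find the true second-order term, to treat fewer than five rounds, and to determine the width for multisets of all sizes and dimensions.

\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{gin} K.~Xu, W.~Hu, J.~Leskovec and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\bibitem{morris} C.~Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. In \emph{AAAI}, 2019.
\bibitem{source} F.~Errica, D.~Bacciu and A.~Micheli. Theoretically expressive and edge-aware graph learning. In \emph{ESANN}, 2020.
\bibitem{ggnn} Y.~Li, D.~Tarlow, M.~Brockschmidt and R.~Zemel. Gated graph sequence neural networks. In \emph{ICLR}, 2016.
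\bibitem{amir} T.~Amir, S.~J.~Gortler, I.~Avni, R.~Ravina and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023.
\bibitem{bravo} C.~Bravo, A.~Kozachinskiy and C.~Rojas. On dimensionality of feature vectors in MPNNs. In \emph{ICML}, 2024.
\bibitem{fsw} Y.~Sverdlov, Y.~Davidson, N.~Dym and T.~Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118.
\bibitem{beddar} S.~Beddar-Wiesing et al. Weisfeiler-Lehman goes dynamic: an analysis of the expressive power of graph neural networks for attributed and dynamic graphs. arXiv:2210.03990.
\bibitem{sontag} E.~D.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12, 2002.
\bibitem{dym} N.~Dym and S.~J.~Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
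\bibitem{joshi} C.~K.~Joshi, C.~Bodnar, S.~V.~Mathis, T.~Cohen and P.~Li\`o. On the expressive power of geometric graph neural networks. In \emph{ICML}, 2023.
\bibitem{wagstaff} E.~Wagstaff, F.~B.~Fuchs, M.~Engelcke, M.~A.~Osborne and I.~Posner. Universal approximation of functions on sets. \emph{JMLR}, 23, 2022.
\bibitem{syed} A.~Syed, A.~Nambiar and J.~W.~Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
\bibitem{fh} E.~Fadell and S.~Husseini. An ideal-valued cohomological index theory with applications to Borsuk-Ulam and Bourgin-Yang theorems. \emph{Ergodic Theory Dynam. Systems}, 8$^*$, 1988.
\bibitem{mui} H.~M\`ui. Modular invariant theory and cohomology algebras of symmetric groups. \emph{J. Fac. Sci. Univ. Tokyo}, 22, 1975.
\bibitem{hopf} H.~Hopf. Ein topologischer Beitrag zur reellen Algebra. \emph{Comment. Math. Helv.}, 13, 1940/41.
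\bibitem{blz} P.~V.~M.~Blagojevi\'c, W.~L\"uck and G.~M.~Ziegler. On highly regular embeddings. \emph{Trans. Amer. Math. Soc.}, 368, 2016.
\bibitem{bcclz} P.~V.~M.~Blagojevi\'c, F.~R.~Cohen, M.~C.~Crabb, W.~L\"uck and G.~M.~Ziegler. \emph{Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art}. Springer, 2021.
\bibitem{ms} J.~Milnor and J.~Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.
\bibitem{chen} Z.~Chen, S.~Villar, L.~Chen and J.~Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. In \emph{NeurIPS}, 2019.
\bibitem{leshno} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
\bibitem{hung} N.~H.~V.~Hung. The mod 2 equivariant cohomology algebras of configuration spaces. \emph{Pacific J. Math.}, 143, 1990.
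\bibitem{bfz} P.~V.~M.~Blagojevi\'c, F.~Frick and G.~M.~Ziegler. Tverberg plus constraints. \emph{Bull. London Math. Soc.}, 46, 2014.
\end{thebibliography}
\end{footnotesize}

\end{document}
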